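\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathbf X}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{Conditional Perception With Encoder Lookahead:\\ Exact Limits for Stationary Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lossy compression under mean-squared error (MSE) when each reconstructed frame must be realistic given the earlier reconstructions and the encoder may see the whole sequence. We obtain two exact long-horizon operational limits for every scalar stationary Gaussian source with a bounded spectral density. First, with perfect conditional realism and no common randomness, the least MSE at $R$ bits per frame is $1+2^{-R}$ times Shannon's distortion-rate function. The factor of two familiar from joint realism is therefore beaten at every positive rate, and the penalty vanishes as the rate grows. With $C$ bits of common randomness per frame, the factor is $1+2^{-(R+C)}$ up to an explicit positive threshold on $C$, and this remains a lower bound beyond the threshold. Second, with unlimited common randomness, we determine the entire tradeoff under conditional squared Wasserstein-$2$ perception by a generalization of reverse waterfilling.
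\end{abstract}

\section{Introduction}

Rate-distortion-perception theory asks for reconstructions that are both accurate and distributed like the source \cite{blau}. One of its basic findings is that realism is expensive without shared randomness. For a memoryless source, forcing the output sequence to have the source law doubles the least MSE at every rate \cite{yan,wagner}. This $3$~dB loss can be reduced by common randomness of positive rate \cite{saldi,wagner,qu}.

For video, Salehkalaibar et al.\ compared framewise and joint realism \cite{sadaf23} and then proposed judging each frame together with the preceding reconstructions \cite{sadaf25}. Stavrou and He \cite{sh} gave this idea a conditional form, the conditional self-adaptive perception loss function (PLF-CSA). For zero-delay codes with unlimited common randomness, they bounded the operational rate within a logarithmic gap and evaluated the associated information quantity for scalar first-order Gauss--Markov sources. This leaves open how much of the cost is due to the criterion, how much is due to zero delay, and what can be done without common randomness. Encoder lookahead has been studied without perception constraints in \cite{ma,cai}, and Gaussian processes under an unconditional perception constraint in \cite{serra}. We are not aware of earlier exact limits for conditional perception with lookahead.

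{\bf Contributions.} We keep the criterion of \cite{sh} and let the encoder see the whole sequence. For scalar stationary Gaussian sources with bounded spectral density, we prove the following.
(i) At perfect conditional realism, the least MSE is $1+e^{-(R+C)}$ times Shannon's, with rates in nats, for all $C$ in an explicit interval $[0,C_\star(R)]$ (Theorem~\ref{thm:one}). The factor does not depend on the spectrum. The code uses bits that describe \emph{future} frames as the shared randomness for the present ones, and the converse rests on an extremal inequality (Proposition~\ref{prop:ext}).
(ii) With unlimited common randomness, the least rate at every distortion and perception level is given by a waterfilling formula whose parameters solve three scalar equations (Theorem~\ref{thm:two}).

\section{Problem statement}

Let $(X_t)_{t\in\mathbb Z}$ be a real, zero-mean, stationary Gaussian process with bounded spectral density $S$ and variance $\sigma^2=\int S>0$. Here $\int f$ denotes $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The density may vanish on a set of positive measure. Rates and lengths are in nats.

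\textbf{Operation with lookahead.} The encoder observes $\X=(X_0,\ldots,X_{n-1})$ and common randomness $K$ independent of $\X$. It sends a message $M$ that is prefix-free given $K$. The decoder produces $\hat\X$ from $G=(M,K)$. Both terminals may randomize privately. With $\hat X^{t-1}=(\hat X_0,\ldots,\hat X_{t-1})$, the PLF-CSA of \cite{sh} is
\[
\Pi_t=\E\,W_2^2\big(P_{X_t|\hat X^{t-1}},P_{\hat X_t|\hat X^{t-1}}\big).
\]
Since $W_2^2$ is jointly convex, conditioning on more than $\hat X^{t-1}$ can only increase this quantity. The condition $\Pi_t=0$ is also the zero-loss condition of \cite{sadaf25}.

\textbf{Operational limits.} The tuple $(R,C,D,P)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has expected length at most $n(R+\epsilon)$ and satisfies
\[
H(K)\le n(C+\epsilon),\qquad \E(X_t-\hat X_t)^2\le D+\epsilon,\qquad \Pi_t\le P\quad(0\le t<n).
\]
For $C=\infty$, $K$ is unrestricted. Every such code obeys
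\begin{equation}\label{eq:basic}
I(\X;G)\le n(R+\epsilon),\qquad H(G)\le n(R+C+2\epsilon).
\end{equation}
Let $D^{\rm op}(R,C)$ be the least achievable distortion when $P=0$, and let $R^{\rm op}(D,P)$ be the least achievable rate when $C=\infty$. Shannon's distortion-rate function $\Delta=\Delta(R)$ and its water level $\theta$ are given by \cite{berger}
\begin{equation}\label{eq:water}
R=\tfrac12\int\ln^+(S/\theta),\qquad \Delta=\int\min(S,\theta).
\end{equation}

\textbf{Toeplitz matrices.} Let $T_n(f)$ be the Toeplitz matrix with symbol $f$, and let $\Sigma_n=T_n(S)\succ0$. Functions of symmetric matrices act on eigenvalues. We use three standard facts \cite{gs,gray}. For bounded symbols, products and continuous functions of Toeplitz matrices differ from the Toeplitz matrix of the corresponding symbol by $o(n)$ in squared Frobenius norm. If $f\ge0$ and $\ln f$ is integrable, then $n^{-1}\ln\det T_n(f)\to\int\ln f$. A process with spectrum $f$ has one-step linear prediction error $\exp\int\ln f$.

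The next two propositions hold without any perception constraint.

\begin{proposition}[Extremal inequality]\label{prop:ext}
Let $X-U-Y$ be a Markov chain in which $X$ and $Y$ are real and have finite variances and finite differential entropies, and $I(U;X)$ and $I(U;Y)$ are finite. Then
\begin{equation}\label{eq:ext}
2\pi e\,\var(X-Y)\ge e^{h(X)+h(Y)-2I(U;X)}\big(1+e^{-I(U;Y)}\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
We use the doubling method of Geng and Nair \cite{geng} and a regression characterization of the Gaussian law in the manner of \cite{klr}.

{\bf Gaussian marginals.} Suppose that $X$ and $Y$ are each Gaussian, and assume only that $\E[X|U,Y]=\E[X|U]$. Put $\rho^2=1-e^{-2I(U;X)}$ and $z=e^{-I(U;Y)}$. The Gaussian rate-distortion bound gives $\var\E[X|U]\le\rho^2\sigma_X^2$ and $\var\E[Y|U]\le(1-z^2)\sigma_Y^2$. Hence $\var(X-Y)\ge2\sigma_X\sigma_Y(1-\rho\sqrt{1-z^2})$. This implies \eqref{eq:ext}, because
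\[
2\big(1-\rho\sqrt{1-z^2}\big)-(1-\rho^2)(1+z)=\big(\sqrt{1-z}-\rho\sqrt{1+z}\big)^2 .
\]

{\bf Linearization.} Fix $r_0\ge0$ and $D_0>0$, let $\beta=1/(1+e^{r_0})$, and define
\[
F=h(X)+h(Y)-2I(U;X)-\beta I(U;Y)-\var(X-Y)/D_0 .
\]
It suffices to prove $F\le F_0:=\ln(2\pi D_0)-\ln(1+e^{-r_0})-\beta r_0$, since the choice $r_0=I(U;Y)$, $D_0=\var(X-Y)$ then gives \eqref{eq:ext}. For the Gaussian marginals above, $F\le F_0$ follows from \eqref{eq:ext}, concavity of $\ln$, and convexity of $r\mapsto\ln(1+e^{-r})$. For $\epsilon>0$, let $F_\epsilon=F-\epsilon(\var X+\var Y)$. Its supremum $F^\star$ over the chains in the proposition is finite by the maximum-entropy bound. We show that $F^\star\le F_0$; letting $\epsilon\downarrow0$ then finishes the proof.

{\bf Doubling.} Take two independent copies $(X',U',Y')$ and $(X'',U'',Y'')$ of a centered chain. With $c=4/5$ and $s=3/5$, put $\bar U=(U',U'')$, $X_1=cX'+sX''$ and $X_2=-sX'+cX''$, and define $Y_1,Y_2$ likewise. With $I_0=I(X_2;Y_1)<\infty$, the chain rule and $(X_1,X_2)-\bar U-(Y_1,Y_2)$ give
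\begin{align*}
2h(X)&=h(X_1|X_2)+h(X_2|Y_1)+I_0,&
2I(U;X)&=I(\bar U;X_1|X_2)+I(\bar U;X_2|Y_1)+I_0,\\
2h(Y)&=h(Y_1|X_2)+h(Y_2|Y_1)+I_0,&
2I(U;Y)&=I(\bar U;Y_1|X_2)+I(\bar U;Y_2|Y_1)+I_0.
\end{align*}
The net contribution of $I_0$ to $2F_\epsilon$ is $-\beta I_0\le0$. Both $(X_1,\bar U,Y_1)$ given $X_2$ and $(X_2,\bar U,Y_2)$ given $Y_1$ are almost surely admissible chains. The law of total variance therefore yields
\begin{equation}\label{eq:double}
2F_\epsilon\le2F^\star-\epsilon\,\E\big(\E[X_1|X_2]\big)^2-\epsilon\,\E\big(\E[Y_2|Y_1]\big)^2 .
\end{equation}

{\bf Passage to the limit.} A centered maximizing sequence has bounded variances. Along a subsequence, $(X,\E[X|U],Y)$ converges weakly to a centered triple $(X^\circ,U^\circ,Y^\circ)$, and uniform integrability gives $\E[X^\circ|U^\circ,Y^\circ]=U^\circ$. Replacing $U$ by $\E[X|U]$ cannot increase either mutual information. Mutual information and second moments are lower semicontinuous. Also, $h(X)-\epsilon\E X^2$ is a constant minus a relative entropy, so it is upper semicontinuous. Thus $F_\epsilon(X^\circ,U^\circ,Y^\circ)\ge F^\star$.

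By \eqref{eq:double}, $\E[X_1e^{i\omega X_2}]\to0$ along the sequence. The characteristic function $\varphi$ of $X^\circ$ therefore satisfies
\[
c\,\varphi'(-s\omega)\varphi(c\omega)+s\,\varphi(-s\omega)\varphi'(c\omega)=0 .
\]
Near zero, $\varphi'(\omega)/(\omega\varphi(\omega))$ is thus invariant under $\omega\mapsto-(s/c)\omega$. It must equal its limit $-\var X^\circ$, so $X^\circ$ is Gaussian. The last term of \eqref{eq:double} shows in the same way that $Y^\circ$ is Gaussian. The first step now gives $F^\star\le F_0$.
\end{IEEEproof}

\begin{proposition}[Posterior of a good code]\label{prop:post}
Let $N_n=\min(\Sigma_n,\theta)$ and $R_n=\frac12\ln\det(\Sigma_nN_n^{-1})$. For any $G$ with $I(\X;G)<\infty$, and $\mathbf m=\E[\X|G]$,
\begin{equation}\label{eq:post}
\E\,\KL\big(P_{\X|G}\,\|\,\N(\mathbf m,N_n)\big)\le I(\X;G)-R_n+\frac{\E\|\X-\mathbf m\|^2-\tr N_n}{2\theta}.
\end{equation}
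\end{proposition}

\begin{IEEEproof}
Let $\Lambda\preceq\Sigma_n$ be the covariance of $\X-\mathbf m$. The left side equals $I(\X;G)-R_n+\frac12\tr N_n^{-1}(\Lambda-N_n)$. Write $N_n^{-1}=\theta^{-1}I+Q$. Then $Q\succeq0$ and $Q(\Sigma_n-N_n)=0$, so $\tr Q(\Lambda-N_n)\le0$.
\end{IEEEproof}

For $\theta$ as in \eqref{eq:water}, we have $R_n/n\to R$. The diagonal entries $d_t$ of $N_n$ satisfy $n^{-1}\sum_t(d_t-\Delta)^2\to0$.

\section{Perfect Realism With Little or No Common Randomness}

For $R>0$, let $C_\star(R)=r_\star-R$, where $r_\star$ solves
\begin{equation}\label{eq:threshold}
r=\frac12\int\ln\Big(1+\frac{2(1+e^r)(S-\theta)^+}{\Delta}\Big).
\end{equation}
The right side has derivative below $1/2$ in $r$. At $r=R$ it exceeds $R$, because $\Delta\le\theta$. Hence the solution is unique and $C_\star(R)>0$.

\begin{theorem}[Price of perfect conditional realism]\label{thm:one}
For every source of Section~II, every $R>0$ and every finite $C\ge0$,
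\[
D^{\rm op}(R,C)\ge\big(1+e^{-(R+C)}\big)\Delta(R),
\]
with equality if $C\le C_\star(R)$. In particular, $D^{\rm op}(R,0)=(1+e^{-R})\Delta(R)$, and this value is approached by codes that use no common randomness.
\end{theorem}

\begin{IEEEproof}
Write $r=R+C$.

{\bf Converse.} Put $a_t=e^{2h(X_t|G)}/(2\pi e)$ and $r_t=I(G;\hat X_t|\hat X^{t-1})$, so that $\sum_tr_t\le H(G)$. Given $\hat X^{t-1}$, the chain $X_t-G-\hat X_t$ holds and its two ends have the same law. Apply Proposition~\ref{prop:ext} to this conditional law, take logarithms and average. Since $h(X_t|G,\hat X^{t-1})=h(X_t|G)$, Jensen's inequality gives $D+\epsilon\ge a_t(1+e^{-r_t})$. The function $1/(1+e^{-y})$ is increasing and concave for $y\ge0$, so \eqref{eq:basic} yields
\begin{equation}\label{eq:suma}
\sum_ta_t\le\frac{n(D+\epsilon)}{1+e^{-(r+2\epsilon)}} .
\end{equation}

We next use the entropic Brascamp--Lieb inequality \cite{cce}. If unit vectors $e_t$ and weights $c_t\ge0$ satisfy $\sum_tc_te_te_t^{\mathsf T}\preceq I$, then for every random vector $\mathbf W$,
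\[
\sum_tc_t\,\KL\big(P_{e_t^{\mathsf T}\mathbf W}\|\N(0,1)\big)\le\KL\big(P_{\mathbf W}\|\N(0,I)\big).
\]
(The case $\preceq I$ follows from the case $=I$ by adding vectors.) Take $e_t$ to be the $t$-th column of $N_n^{1/2}$ divided by $\sqrt{d_t}$, and take $c_t=d_t/\theta$. The weighted sum is then $N_n/\theta\preceq I$. Apply the inequality to $\mathbf W=N_n^{-1/2}(\X-\mathbf m)$ given $G$. The left side of \eqref{eq:post} is then at least
\[
\frac1{2\theta}\sum_t\Big(d_t\ln\frac{d_t}{a_t}+\E(X_t-m_t)^2-d_t\Big).
\]
The second moments cancel against those in \eqref{eq:post}. By the log-sum inequality,
\[
\tr N_n\cdot\ln\frac{\tr N_n}{\sum_ta_t}\le\sum_td_t\ln\frac{d_t}{a_t}\le2\theta\big(I(\X;G)-R_n\big).
\]
Insert \eqref{eq:basic} and \eqref{eq:suma}, divide by $n$, and let $n\to\infty$ and then $\epsilon\downarrow0$. This gives $D\ge(1+e^{-r})\Delta$.

{\bf Achievability.} Let $C\le C_\star(R)$ and $\eta_\star=\Delta/(2(1+e^r))$. By \eqref{eq:threshold} and continuity, there is $\theta'>\theta$ such that
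\[
S_1=\min(S,\theta')-\min(S,\theta)\quad\text{satisfies}\quad\tfrac12\int\ln(1+S_1/\eta_\star)=r .
\]
Put $R'=\frac12\int\ln^+(S/\theta')$ and $R''=R-R'$. For $0<\eta<\eta_\star$, let $r_\eta=\frac12\int\ln(1+S_1/\eta)>r$ and $v=\eta e^{2r_\eta}=\exp\int\ln(S_1+\eta)$. Fix $0<\epsilon<(r_\eta-r)/4$ and a block length $m$. Below, $o(1)$ refers to the successive limits $m\to\infty$, $\epsilon\downarrow0$, $\eta\uparrow\eta_\star$, and is uniform in the block index.

\emph{Step 1: the encoder.} Split the source into blocks $\X_b$ of length $m$, with $\X_0$ starting at time $0$. The encoder draws any frames it needs outside the horizon from their conditional law. Let the keys $K_b$ be independent and uniform on $\lfloor e^{mC}\rfloor$ values.

Draw a base codebook $\mathbf a(i)$ of $\lceil e^{m(R'+\epsilon)}\rceil$ independent words with law $\N(0,(\Sigma_m-\theta'I)^+)$. Independently draw a refinement codebook $\mathbf u(j,i,k)$ with law $\N(0,\min(\Sigma_m,\theta')-N_m)$. Here $j$ takes $\lceil e^{m(R''+\epsilon)}\rceil$ values, $i$ is a base index, and $k$ is a key. The same codebooks serve all blocks.

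The encoder first chooses every $i_b$ from $\X_b$ by the likelihood encoder \cite{song} for additive noise $\N(0,\min(\Sigma_m,\theta'))$. It then describes $\X_b-\mathbf a(i_b)$ by an index $j_b$ of the subcodebook $\mathbf u(\cdot,i_{b+1},K_b)$, using the likelihood encoder for noise $\N(0,N_m)$. Thus the base index of the \emph{next} block selects the subcodebook. Define
\[
L_b=(j_b,i_{b+1},K_b),\qquad\tilde\X_b=\mathbf a(i_b)+\mathbf u(L_b),\qquad\mathcal P_b=(L_{-1},\ldots,L_{b-1}).
\]
Sending $(j_b,i_{b+1})$ for $b\ge-1$ costs rate $R+o(1)$. For fixed codebooks, $(\X_b,L_b)$ is stationary in $b$.

The two test channels have information densities with means $mR'+o(m)$ and $mR''+o(m)$, and with variances at most $m$. The choice of subcodebook is independent of the refinement codewords. Soft covering \cite{cuff,song} therefore applies to both stages. Averaged over the codebooks, the law of $(\mathbf a(i_b),\mathbf u(L_b),\X_b-\tilde\X_b)$ approaches, in total variation, that of three independent Gaussian vectors with the two codebook covariances and covariance $N_m$.

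Choose a real polynomial $\alpha$ with $\alpha(0)=1$ and $\int|\alpha|^2(S_1+\eta)\le v+\epsilon$. Let $A$ be its lower-triangular $m\times m$ Toeplitz matrix. Then $\|\X_b-\tilde\X_b\|^2/m\to\Delta$ and $\|A\mathbf u(L_b)\|^2/m\to\int|\alpha|^2S_1$ in probability. They also converge in mean, because the largest squared codeword norm divided by $m$ is bounded in $L^2$.

The refinement codebook has rate $r+2\epsilon+O(1/m)<r_\eta$. As a channel code for white Gaussian noise of variance $\eta$, it therefore has exponentially small expected error probability, by threshold decoding and a Chernoff bound on the information density. The exponent depends on $\eta$ but not on $\epsilon$. By Markov's inequality we can fix codebooks such that
\begin{enumerate}
\item[(a)] $\E\|\X_b-\tilde\X_b\|^2\le m(\Delta+o(1))$;
\item[(b)] $\E\|A\mathbf u(L_b)\|^2+\eta\tr A^{\mathsf T}A\le m(v+o(1))$;
\item[(c)] a uniform index $L$ can be decoded from $\mathbf u(L)$ plus this noise with error probability at most $e^{-c_\eta m}$, where $c_\eta>0$.
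\end{enumerate}

\emph{Step 2: the decoder.} Using private independent standard Gaussians $\xi_t$, the decoder forms $\mathbf Z_b=\mathbf u(L_b)+\sqrt\eta\,\boldsymbol\xi_b$. For $t$ in block $b\ge0$, let $\mathcal H_t=(\mathcal P_b,Z_0,\ldots,Z_{t-1})$ and output
\begin{equation}\label{eq:decoder}
\hat X_t=F^{-1}_{X_t|\mathcal H_t}\big(F_{Z_t|\mathcal H_t}(Z_t)\big).
\end{equation}
The conditional distribution and quantile functions are those induced by the actual code. This is the quantile device of posterior matching \cite{pm}. Given $\mathcal H_t$, the variable $Z_t$ has no atoms, so $\hat X_t$ and $X_t$ have the same conditional law. Since $\mathcal H_t$ determines $\hat X^{t-1}$, we have $\Pi_t=0$ exactly. It remains to compute the distortion.

\emph{Step 3: $Z_t$ is nearly Gaussian given $\mathcal H_t$.} The tuple $\mathcal P_B$ contains the keys, which are independent of the source, and it determines $\tilde\X_0,\ldots,\tilde\X_{B-1}$. By (a) and Shannon's converse, the entropy rate of $(L_b)$ is at least $m(C+R-o(1))$. Stationarity then gives
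\[
H(L_b|\mathcal P_b)\ge m(r-o(1))\quad\text{for every }b\ge0 .
\]
Hence $\E\,\KL(P_{L_b|\mathcal P_b}\|\text{uniform})\le m\,o(1)$, and this $o(1)$ vanishes already for fixed $\eta$. For any event $\mathcal E$, $\KL(P\|Q)\ge P(\mathcal E)\ln(1/Q(\mathcal E))-\ln2$. Applied to the error event in (c), this shows that $L_b$ is decoded from $\mathbf Z_b$ with error probability $o(1)$. Fano's inequality gives $I(L_b;\mathbf Z_b|\mathcal P_b)\ge m(r-o(1))$, and therefore
\[
h(\mathbf Z_b|\mathcal P_b)\ge\tfrac m2\ln(2\pi ev)-m\,o(1).
\]
Let $\mu_t=Z_t-(A\mathbf Z_b)_t$, which is a function of $\mathcal H_t$. Given $\mathcal P_b$, the earlier blocks of $Z$ are independent of $\mathbf Z_b$. The chain rule and (b) now give
\begin{equation}\label{eq:Zgauss}
\frac1m\sum_{t\in\text{block }b}\E\,\KL\big(P_{Z_t|\mathcal H_t}\|\N(\mu_t,v)\big)=o(1).
\end{equation}

\emph{Step 4: the error $E_t=X_t-\tilde X_t$ is nearly Gaussian given the indices.} Apply Proposition~\ref{prop:post} to the first $n=Bm$ frames with $G=\mathcal P_B$. Here $I(\X;G)\le(B+1)m(R+o(1))$. Since $N_n\preceq\theta I$, Talagrand's inequality \cite{tal} gives $W_2^2(\cdot,\N(\mathbf m,N_n))\le2\theta\,\KL(\cdot\|\N(\mathbf m,N_n))$. Moving the Gaussian center from $\mathbf m$ to $\tilde\X$ adds $\|\mathbf m-\tilde\X\|^2$ to the squared distance. Thus
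\[
\E\,W_2^2\big(P_{\X-\tilde\X|G},\N(0,N_n)\big)\le2\theta\big(I(\X;G)-R_n\big)+\E\|\X-\tilde\X\|^2-\tr N_n .
\]
By (a), the right side is at most $n\,o(1)$ for large $B$. Define
\[
w_b=\frac1m\sum_{t\in\text{block }b}\E\,W_2^2\big(P_{E_t|\mathcal P_{b+1}},\N(0,\Delta)\big).
\]
Passing to marginals, conditioning on less, and using $d_t\to\Delta$ in mean, we get $\limsup_BB^{-1}\sum_{b<B}w_b=o(1)$. By stationarity and convexity, $w_b$ is nondecreasing in $b$. Hence
\begin{equation}\label{eq:Egauss}
\sup_bw_b=o(1).
\end{equation}

\emph{Step 5: the distortion.} Consider any sequence of codes and times $t$ along which $\eta\to\eta_\star$ and the $t$-th summands in \eqref{eq:Zgauss} and in $w_b$ tend to zero. Put $O_t=u_t(L_b)-\mu_t$. Then
\[
Z_t-\mu_t=O_t+\sqrt\eta\,\xi_t,\qquad X_t-a_t(i_b)-\mu_t=O_t+E_t ,
\]
where $a_t(i_b)$ is the entry of $\mathbf a(i_b)$ at time $t$. Both $a_t(i_b)$ and $\mu_t$ are functions of $\mathcal H_t$.

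All the following convergences of conditional laws are weak and in probability. Given $\mathcal H_t$, the law of $Z_t-\mu_t$ tends to $\N(0,\eta_\star e^{2r})$. Dividing characteristic functions shows that the law of $O_t$ tends to $\N(0,s^2)$, where
\[
s^2=\eta_\star(e^{2r}-1)=\Delta(e^r-1)/2 .
\]
The pair $(\mathcal H_t,L_b)$ determines $O_t$. Given this pair, $E_t$ is independent of $\xi_t$ and has law $P_{E_t|\mathcal P_{b+1}}$. So, given $\mathcal H_t$, the triple $(O_t,\xi_t,E_t)$ tends to independent centered Gaussians with variances $s^2$, $1$ and $\Delta$.

The distribution and quantile functions in \eqref{eq:decoder}, once centered, converge accordingly. The limiting map is linear, with slope $\sqrt{(s^2+\Delta)/(\eta_\star e^{2r})}=1+e^{-r}$. Therefore $X_t-\hat X_t$ differs from $E_t-e^{-r}O_t-(1+e^{-r})\sqrt\eta\,\xi_t$ by a term that vanishes in probability. Both $X_t$ and $\hat X_t$ have law $\N(0,\sigma^2)$, so $(X_t-\hat X_t)^2$ is uniformly integrable, and
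\[
\E(X_t-\hat X_t)^2\to\Delta+e^{-2r}s^2+(1+e^{-r})^2\eta_\star=(1+e^{-r})\Delta .
\]

Every frame has distortion at most $4\sigma^2$. By \eqref{eq:Zgauss}, \eqref{eq:Egauss} and Markov's inequality, the block average of $|\E(X_t-\hat X_t)^2-(1+e^{-r})\Delta|$ is $o(1)$. Finally, the encoder shifts the block grid by a uniform offset in $\{0,\ldots,m-1\}$ and sends the offset. Outputs before frame $0$ are discarded. Adding the offset to $\mathcal H_t$ shows that $\Pi_t=0$ still holds. The distortion of each frame is now an average over $m$ consecutive positions, which meet at most two blocks. It is therefore $(1+e^{-r})\Delta+o(1)$.
\end{IEEEproof}

\begin{remark}[Relation to existing results]
For a memoryless source and a zero-delay code, $X_t$ is independent of $\hat X^{t-1}$. Perfect conditional realism then forces an i.i.d.\ output, and the factor of two of \cite{wagner} applies at $C=0$. Lookahead breaks this independence. The index $i_{b+1}$ acts as a fresh key in block $b$, and disclosing it is harmless because it only changes the conditional law to be matched in block $b+1$. Drawing shared randomness from another part of the source is suggested in \cite{wagner} and used for per-symbol perception in \cite{chen}. Here the key must stay hidden from an observer of the entire past, which is why it is taken from the future. Proposition~\ref{prop:ext} complements \cite{zou}, which bounds the distortion of self-couplings from above in terms of covariance.
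\end{remark}

\begin{remark}[Delay]
For a first-order Markov source, the frames outside the horizon can be drawn from $X_0$ and $X_{n-1}$ alone. The code then needs a lookahead of at most $2m$ frames, which depends on the target accuracy but not on the horizon.
\end{remark}

\noindent\textbf{Numerical example.} Take a memoryless source at one bit per frame, so that $\Delta=0.25\sigma^2$. Without common randomness, perfect conditional realism gives distortion $0.5\sigma^2$ at zero delay and $0.375\sigma^2$ with lookahead. For every source of Section~II, the loss at four bits per frame is about $0.26$~dB.

\section{Unlimited Common Randomness: All Perception Levels}

For $\theta>0$ and $0\le\kappa\le1$, define the function of frequency
\begin{equation}\label{eq:w}
w=\frac{S-\theta+\sqrt{(S-\theta)^2+4\kappa\theta S}}{2\theta},\qquad\text{which satisfies}\quad\theta w(1+w)=S(w+\kappa).
\end{equation}
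In this section $\theta$ is a free parameter. Put $p=\sqrt P$. If $P<D$, let $x_1>0$ solve $2x_1(x_1+p)=D-P$, and for $0<x\le x_1$ define
\[
\ell=\frac{D-P}{2(x+p)},\qquad q=\frac{x(x+p)}{\ell(\ell+p)},\qquad\nu=\frac{\ell(\ell+p)}{\ell+x+p},\qquad J=D-x^2-q(1-q)\nu^2 .
\]
For $x<x_1$ we have $0<q<1$. Direct substitution gives
\begin{equation}\label{eq:ids}
(1-q)\nu=\ell-x,\qquad D-x^2+(\ell-x)^2=(\ell+p)^2,\qquad J=\frac{(x+p)(2\ell+p)(\ell+p)}{\ell+x+p}>0 .
\end{equation}
If $D<\sigma^2$, let $\theta_D$ solve $\int\min(S,\theta_D)=D$, and put $g^2=\exp\int\ln\big((S-\theta_D)^+\big)$, with $g\ge0$ and $e^{-\infty}=0$.

\begin{theorem}[Waterfilling solution]\label{thm:two}
For every source of Section~II, every $D>0$ and every $P\ge0$, the following hold.
\begin{enumerate}
\item[(a)] If $D\ge\sigma^2+((\sigma-p)^+)^2$, then $R^{\rm op}(D,P)=0$.
\item[(b)] If $D<\sigma^2$ and $p\ge\sqrt{D+g^2}-g$, then $R^{\rm op}(D,P)=\frac12\int\ln^+(S/\theta_D)$.
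\item[(c)] In all other cases $P<D$, and the equations
\begin{equation}\label{eq:system}
\kappa\theta=q\nu^2,\qquad\sigma^2-\theta\int w=J,\qquad\theta\exp\int\ln(w+\kappa)=\nu^2
\end{equation}
have a solution with $0<x<x_1$, $\theta>0$ and $0<\kappa<1$. For any such solution,
\begin{equation}\label{eq:rate}
R^{\rm op}(D,P)=\frac12\int\ln\frac{S+\theta+\sqrt{(S-\theta)^2+4\kappa\theta S}}{2\theta}=\frac12\int\ln(1+w).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We first treat (c). If $D\ge\sigma^2$, then $p<\sigma$ because (a) fails. If $D<\sigma^2$, then $p<\sqrt D$ because (b) fails. In both cases $P<D$.

{\bf Existence.} Put $k=q\nu^2$ and $W=\theta w=\frac12\big(S-\theta+\sqrt{(S-\theta)^2+4kS}\big)$. For fixed $k$, on $\{S>0\}$, $W$ decreases strictly from $S$ to $0$ as $\theta$ runs from $k$ to $\infty$. So whenever $J<\sigma^2$, the first two equations determine a unique $\theta>k$, which is continuous in $x$.

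At $x_1$ we have $D=(x_1+p)^2+x_1^2$ and $J=(x_1+p)^2$. Thus $J<\sigma^2$ there, because (a) fails. Let $(x_0,x_1]$ be the maximal interval on which $J<\sigma^2$. We need a zero of
\[
f(x)=\exp\int\ln(W+k)-\nu^2 .
\]
At $x_1$, $k=\nu^2$ and $W\not\equiv0$, so $f(x_1)>0$. As $x\downarrow0$, we have $k\to0$, $q\to0$, $J\to D$ and $\nu\to g_\star:=(D-P)/(2p)\in(0,\infty]$. There are two possibilities as $x\downarrow x_0$.

If $J\to\sigma^2$, Jensen's inequality gives $f\le\sigma^2-J-(1-q)\nu^2$, which is eventually negative. Otherwise $x_0=0$ and $D<\sigma^2$. Since $|W-(S-\theta)^+|\le\sqrt{kS}$, we get $\theta\to\theta_D$ and $W+k\to(S-\theta_D)^+$ uniformly. Fatou's lemma gives $\limsup f\le g^2-g_\star^2$. This is negative, because the failure of (b) means $g<g_\star$. Hence $f$ has a zero in $(x_0,x_1)$.

Fix a solution of \eqref{eq:system}. Let $\alpha$ be the prediction-error filter of the spectrum $\theta(w+\kappa)$. It is causal and bounded, with $\alpha(0)=1$ and
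\begin{equation}\label{eq:alpha}
|\alpha|^2=\frac{\nu^2}{\theta(w+\kappa)},\qquad1-q|\alpha|^2=\frac w{w+\kappa}.
\end{equation}

{\bf Converse.} Let $m_t$ and $m_t^+$ be the $L^2$ projections of $X_t$ onto the linear spans of $\hat X^{t-1}$ and $\hat X^t$. Put $\gamma_t=\E(m_t^+-m_t)^2$ and $\delta_t=\E(X_t-m_t^+)^2$. Let $m_t'$ be the projection of $\hat X_t$ onto the span of $\hat X^{t-1}$, and let $\ell_t=\|\hat X_t-m_t'\|_2$. Orthogonality gives $D+\epsilon\ge\delta_t+(\ell_t-\sqrt{\gamma_t})^2$. The perception constraint and Minkowski's inequality give $\sqrt{\gamma_t+\delta_t}\le\|X_t-m_t'\|_2\le\ell_t+p$. As in the scalar calculation of \cite{sh}, it follows that
\[
\phi(\gamma_t,\delta_t)\le D+\epsilon,\qquad\phi(\gamma,\delta):=\delta+\Big(\big(\sqrt{\gamma+\delta}-\sqrt\gamma-p\big)^+\Big)^2 .
\]
The function $\phi$ is convex, because $(\sqrt{\gamma+\delta}-\sqrt\gamma)^2$ is convex and $y\mapsto((\sqrt y-p)^+)^2$ is convex and nondecreasing. By \eqref{eq:ids}, at the point $((\ell-x)^2,D-x^2)$ it has value $D$ and gradient $\big(1+\frac x{\ell+p}\big)\big(-\frac q{1-q},1\big)$. The tangent-plane inequality gives
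\begin{equation}\label{eq:tangent}
\delta_t-\frac q{1-q}\gamma_t\le J+\epsilon .
\end{equation}

Define $V_t=m_t+(m_t^+-m_t)/(1-q)$, and let $A$ be the lower-triangular $n\times n$ Toeplitz matrix of $\alpha$. Since $V_0,\ldots,V_{t-1}$ lie in the span of $\hat X^{t-1}$, we have $\E(A\mathbf V)_t^2\ge\gamma_t/(1-q)^2$. Also $\E(X_t-V_t)^2=\delta_t+q^2\gamma_t/(1-q)^2$. Summing \eqref{eq:tangent} yields
\[
\E\|\X-\mathbf V\|^2-q\,\E\|A\mathbf V\|^2\le n(J+\epsilon).
\]
Put $\Gamma=T_n\big(\frac w{w+\kappa}+\epsilon\big)$. Using $A^{\mathsf T}A\preceq T_n(|\alpha|^2)$, \eqref{eq:alpha}, \eqref{eq:system} and $\E V_t^2\le\sigma^2/(1-q)^2$, we obtain
\[
\E\big[2\X^{\mathsf T}\mathbf V-\mathbf V^{\mathsf T}\Gamma\mathbf V\big]\ge n\Big(\theta\int w-O(\epsilon)\Big).
\]
With $\bar\X=\E[\X|\hat\X]$, the left side is at most $\E\,\bar\X^{\mathsf T}\Gamma^{-1}\bar\X=\theta\tr(\Omega\Xi)$, where
\[
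\Omega=\theta^{-1}\Sigma_n^{1/2}\Gamma^{-1}\Sigma_n^{1/2},\qquad\Xi=\Sigma_n^{-1/2}\,\E[\bar\X\bar\X^{\mathsf T}]\,\Sigma_n^{-1/2}.
\]
Let $\psi(y)=\min_{0\le z<1}\{-\ln(1-z)-yz\}$. This equals $\ln y-y+1$ for $y\ge1$ and $0$ for $0\le y\le1$. The maximum-entropy bound, followed by Hadamard's inequality in an eigenbasis of $\Omega$, gives
\[
2I(\X;\hat\X)\ge-\ln\det(I-\Xi)\ge\tr\psi(\Omega)+\tr(\Omega\Xi).
\]
The symbol of $\Omega$ is $S\big/\big(\theta(\frac w{w+\kappa}+\epsilon)\big)$. By \eqref{eq:w}, it converges boundedly to $(1+w)\mathbf 1_{\{S>0\}}$ as $\epsilon\downarrow0$, and $w=0$ where $S=0$. Divide by $n$, and let $n\to\infty$ and then $\epsilon\downarrow0$. We find
\[
2R\ge\int\big(\ln(1+w)-w\big)+\int w=\int\ln(1+w).
\]

{\bf Achievability.} Let $V$ be the source passed through the filter $b=(w+\kappa)/(1+w)$, plus independent stationary Gaussian noise with spectrum $\theta b$. By \eqref{eq:w}, the cross-spectrum of $X$ and $V$ is $Sb=\theta w$, and $V$ has spectrum $\theta w+k$. Consequently
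\begin{equation}\label{eq:orth}
\E[(V_t-X_t)V_s]=k\,\mathbf 1_{\{s=t\}},\qquad\E(X_t-V_t)^2=\sigma^2-\theta\int w+k .
\end{equation}
By \eqref{eq:system}, $V_t=m_t+\nu\zeta_t$, where now $m_t=\E[V_t|V_s,s<t]$ and $\zeta_t$ is the unit-variance innovation. From \eqref{eq:orth} and \eqref{eq:ids},
\[
\E[X_t|V_s,s\le t]=m_t+(\nu-k/\nu)\zeta_t=m_t+(\ell-x)\zeta_t .
\]
The error of this estimate has variance $J+k-k^2/\nu^2=D-x^2$.

Set $\hat X_t=m_t+\ell\zeta_t$. Its distortion is $D$. Given the past of $V$, the laws of $X_t$ and $\hat X_t$ are $\N(m_t,(\ell+p)^2)$ and $\N(m_t,\ell^2)$. That past determines $\hat X^{t-1}$, so $\Pi_t\le P$.

The process $\hat X$ is $V$ filtered by $\Phi=1-(1-\ell/\nu)\alpha$. This filter is bounded and causal with $\Phi(0)\ne0$, so $\ln|\Phi|$ is integrable. Therefore
\[
\frac1nI(\X;\hat\X)\le\frac1{2n}\ln\frac{\det T_n\big(|\Phi|^2\theta(w+\kappa)\big)}{\det T_n\big(|\Phi|^2\theta b\big)}\longrightarrow\frac12\int\ln(1+w).
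\]
By the strong functional representation lemma \cite{li}, unlimited common randomness allows $P_{\hat\X|\X}$ to be simulated exactly with expected length at most $I+\ln(I+1)+O(1)$, where $I=I(\X;\hat\X)$. This proves (c).

{\bf Remaining cases.} For (a), output i.i.d.\ $\N(0,((\sigma-p)^+)^2)$ samples independent of the source. For (b), the converse is Shannon's. If $g>0$, take $\hat X=V$ with $\kappa=0$ and $\theta=\theta_D$. Its innovation variance is $g^2$. By \eqref{eq:orth}, its distortion is $D$ and $\Pi_t\le(\sqrt{D+g^2}-g)^2\le P$. The rate calculation is unchanged, since $\ln b$ is integrable. If $g=0$, then $P\ge D$. Take $\hat X=V$ with $\theta<\theta_D$ and $\kappa>0$ so small that the distortion in \eqref{eq:orth} is below $D$. Then $\Pi_t\le\E(X_t-\hat X_t)^2\le P$, and the rate tends to Shannon's as $\kappa\downarrow0$ and $\theta\uparrow\theta_D$.
\end{IEEEproof}

\begin{corollary}[Perfect realism]\label{cor}
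For $0<D<2\sigma^2$, $R^{\rm op}(D,0)$ is given by \eqref{eq:rate}, where $\theta>0$ and $\kappa,u\in(0,1)$ solve
\[
\int\ln\Big(1+\frac w\kappa\Big)=-2\ln u,\qquad D=(1+u)\Big(\sigma^2-\theta\int w\Big)=\frac{2\kappa\theta(1+u)^2}u .
\]
\end{corollary}

\begin{IEEEproof}
For $p=0$ and $u=\sqrt q$, we have $J=D/(1+u)$ and $q\nu^2=Du/(2(1+u)^2)$. Substitute these into \eqref{eq:system}.
\end{IEEEproof}

\begin{remark}[Special cases]
{\bf (i)} At $\kappa=0$, \eqref{eq:rate} is classical reverse waterfilling. For $\kappa>0$, every frequency with $S>0$ receives positive rate. {\bf (ii)} If $D<\sigma^2$ and the classical solution discards a band of positive measure, then $g=0$ and case (c) covers every $P<D$. {\bf (iii)} For a memoryless source, Corollary~\ref{cor} gives $u=D/(2\sigma^2)$ and the rate $-\frac12\ln(1-(1-u)^2)$. This is the known perfect-realism rate with unlimited common randomness \cite{wagner,sh}.
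\end{remark}

\section{Conclusion}

For scalar stationary Gaussian sources with bounded spectral density, we found two exact operational limits under conditional perception when the encoder may look ahead. Without common randomness, perfect conditional realism multiplies Shannon's distortion by $1+2^{-R}$ at $R$ bits per frame, whatever the spectrum. With unlimited common randomness, the full tradeoff is a generalized reverse waterfilling. We have not determined the limit for $C_\star(R)<C<\infty$, for $P>0$ with finite common randomness, or for a prescribed finite lookahead.

\end{document}
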